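# Cycle Detection in Dynamic Graphs Has a Strict Monotone Dimension Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a digraph whose edges carry vectors, and ask which of its subgraphs contain a zero cycle, i.e., a closed walk whose labels sum to zero. We show that for every fixed $k\ge1$ this problem in dimension $k+1$ has no small monotone reduction to dimension $k$. The reductions are circuits without negations whose gates are AND, OR, and zero cycle or zero multicycle tests on arbitrary fixed $k$-dimensional labeled digraphs. We construct $(k+1)$-dimensional digraphs with $n$ edges, and integer labels of at most $n$ bits, for which such circuits need size $2^{n^{1/500}}$. The labels inside the gates are unrestricted and free of charge.

## 1 Introduction

A $k$-dimensional dynamic graph is an infinite periodic digraph described by a finite digraph with $k$-vectors on its edges. It has a cycle exactly when the finite digraph has a zero cycle. Karp, Miller and Winograd [14] met this condition in the study of recurrences, and Iwano and Steiglitz [13] tested it efficiently in special cases. Kosaraju and Sullivan [15] gave a polynomial time algorithm for all dimensions, built on a linear programming relaxation called the zero multicycle problem. Their faster algorithms for two and three dimensions solve a linear program in the full dimension, extract a direction, and project the labels onto it. They asked how far the use of linear programming can be reduced. Cohen and Megiddo [5] later gave strongly polynomial and NC algorithms for each fixed dimension.

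We prove a limit on one kind of improvement. The work in the full dimension cannot be replaced by a small fixed network of tests in lower dimensions, if the network has no negations. For example, the three dimensional problem is not a monotone combination of polynomially many two dimensional problems, whatever digraphs and labels these use and however deeply they are nested. This is a bound on monotone circuits, not on running time, and it uses labels with polynomially many bits.

Exponential bounds for AND/OR circuits are known for several problems in P [4,10,22]. Circuits with linear programming gates were introduced by Oliveira and Pudlák [19], and Sheshadri [21] treats such circuits with the bit length of their data charged. We know of no published result separating every fixed dimension from the next. The difficulty is that the argument must defeat arbitrary gates of dimension $k$, although one gate of dimension $k+1$ solves the problem.

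The outline follows Razborov's approximation method [20] and the lifting theorems of [8,11,16], from which we take density-restoring partitions and the use of spread sets [2]. The insensitivity of point counts to a small shift of a random line underlies the discrepancy bounds of [9,12]. The separation of $k$ from $k+1$ comes from the same gap in exponents as in halfspace discrepancy [1,18], and we obtain it by Dudley's packing and chaining [7]. Our use of many scales was suggested by incidence geometry [6] and mean porosity [17].

In section 2 we state the model and the result. In section 3 we construct the digraphs. In section 4 we prove the geometric estimates, and in section 5 the lower bound. Section 6 lists open problems.

## 2 Circuit Framework

**Definition 2.1** A $k$-dimensional labeled digraph $(G,T)$ is a digraph, with parallel edges allowed, together with a map $T$ from its edges to $\mathbf Q^k$. We extend $T$ to walks by addition. A *cycle* is a nonempty closed walk. A *zero cycle* is a cycle $C$ with $T(C)=0$. A *zero multicycle* is a nonempty finite collection of cycles with total label $0$. The Boolean functions $\mathrm{CYC}_{G,T}$ and $\mathrm{MULTI}_{G,T}$ have one variable per edge. They say whether the edges set to 1 contain a zero cycle or a zero multicycle, respectively.

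**Definition 2.2** A *$k$-circuit* is an acyclic circuit whose sources are variables and constants. Its gates are binary AND, binary OR, and the functions CYC and MULTI of arbitrary $k$-dimensional labeled digraphs. Its *size* is the total number of inputs of its gates.

**Theorem 2.3** *Fix $k\ge1$. There is a polynomial time constructible infinite family of $(k+1)$-dimensional labeled digraphs with the following property. If a member $(G,T)$ has $n$ edges, then its labels are integer vectors of at most $n$ bits, and every $k$-circuit for $\mathrm{CYC}_{G,T}$ or $\mathrm{MULTI}_{G,T}$ has size at least $2^{n^{1/500}}$.*

From now on $k$ is fixed, and implied constants may depend on it. We need only one property of the gates.

**Definition 2.4** A *halfspace* is a set $\{X\in\mathbf R^k:\lambda\cdot X<\tau\}$, where $\emptyset$ and $\mathbf R^k$ are allowed. A *$k$-tree* for a Boolean function $g$ is a rooted tree with at most two children per node. Each node $\nu$ has a set $A_\nu\subseteq g^{-1}(1)$ and a map $X_\nu:A_\nu\to\mathbf R^k$. Write $A_\nu(\Lambda)=X_\nu^{-1}(\Lambda)$. Each leaf $\nu$ names an input of $g$ that equals 1 throughout $A_\nu$. For every $b\in g^{-1}(0)$ there must be halfspaces $\Lambda_\nu$ such that:

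1. At the root, $A_\nu(\Lambda_\nu)=g^{-1}(1)$.
2. At an inner node, $A_\nu(\Lambda_\nu)$ is covered by the corresponding sets of the children.
3. At a leaf whose named input is 1 in $b$, the set $A_\nu(\Lambda_\nu)$ is empty.

We will use the standard fact that halfspaces cut at most $2m^k$ different subsets from $m\ge1$ points of $\mathbf R^k$.

**Theorem 2.5** *A gate of a $k$-circuit with $m$ inputs has a $k$-tree of depth $O(\log^2(2m))$.*

**Proof:** AND and OR have trees of depth one that use only $\emptyset$ and $\mathbf R^k$.

Consider a subgraph accepted by a CYC gate. In the support of a zero cycle choose a cycle $W$, of length at most $m^2$, through all vertices of that support. A large multiple of the zero cycle minus $W$ is a nonnegative circulation. By Carathéodory's theorem, $-T(W)$ is a nonnegative combination of the labels of at most $k$ simple cycles $C_i$ of the support. Choose a base vertex on each $C_i$. Cut $W$ at one visit to each base vertex, or anywhere if there are none. The pieces of $W$ and the $C_i$ form a *witness* of at most $2k$ walks. Its *type* lists their roles, endpoints and lengths. For a MULTI gate, a witness consists of at most $k+1$ simple cycles whose labels have $0$ in their convex hull. In both cases there are $(2m)^{O(1)}$ types.

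Fix a rejected subgraph $b$ and a type. Given $\lambda$, call a walk *short* if its weight $\lambda\cdot T$ is smaller than that of every walk in $b$ with the same endpoints and length. We claim that for some $\lambda$ every witness of this type contains a short walk. This is trivial if $b$ lacks a walk for some entry of the type. For MULTI, take $\lambda$ positive on all cycles of $b$.

For CYC, take the convex hull of the labels of the cycles of $b$ that conform to the type of $W$. Take also the cone generated by the labels of the cycles of $b$ that conform to the types of the $C_i$. If the hull met the negative of the cone, it would do so with rational coefficients. Scaling these and splicing at the base vertices would give a zero cycle in $b$. So some $\lambda$ is positive on the hull and nonnegative on the cone, and the claim follows.

Fix a witness for each accepted subgraph. The tree first splits these subgraphs by type, using the halfspace $\mathbf R^k$, and then branches over the walks of the witness. At the node for a walk, $X_\nu$ is its label and $\Lambda_\nu$ says that it is short. Keeping this halfspace, split by the middle vertex of the walk, and then branch over its two halves. A short walk has a short half. After $O(\log 2m)$ halvings the walk is one edge, and we split by that edge. A short edge is absent from $b$. Each split takes $O(\log 2m)$ levels. ∎

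**Theorem 2.6** *For every large $d$ one can construct, in time polynomial in $d$, a $(k+1)$-dimensional labeled digraph with $\Theta(d^{222})$ edges and integer labels of $O(d^{20})$ bits for which the following holds. No circuit of at most $2^d$ gates, each having a $k$-tree of depth at most $d$, accepts all simple zero cycles and rejects all subgraphs without a zero multicycle.*

By Theorem 2.5 this applies to $k$-circuits of size $2^{c\sqrt d}$ for a small constant $c>0$. Since $\sqrt d=\Theta(n^{1/444})$, Theorem 2.3 follows. The rest of the paper proves Theorem 2.6.

## 3 Hard Digraphs in $k+1$ Dimensions

Write $[m]=\{0,\dots,m-1\}$. The parameters are

$$r=32d,\qquad K=r^4,\qquad B=2^{K^4},\qquad N=B^{K+1}=2^L,\qquad \varepsilon=2^{-3K},$$
$$n_h=N/B^h,\qquad H_h=32kr^2n_h\quad(0\le h\le K),\qquad Y=2^KH_0,$$
$$\ell=(r-1)kL,\qquad \gamma=\ell L,\qquad w=r^{90},\qquad M=4r^2\ell H_0 .$$

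Thus $L=\Theta(r^{20})$ and $n_h\ge B$. A *cell of level $h$* is a cube of side $n_h$ in the aligned partition of a power of $[N]$.

Let $\mathcal E$ be the set of unordered pairs from $[r]$. For $i\in e\in\mathcal E$, let $s(i,e)$ be $1$ if $i$ is the smaller element and $-1$ otherwise. For a family $z=(z_e)$ put $(\partial z)_i=\sum_{e\ni i}s(i,e)z_e$. Then $\sum_i(\partial z)_i=0$.

**Definition 3.1** The digraph is a ring of $r$ *blocks*, where block $i$ leads from hub $i$ to hub $i+1\bmod r$. Block $i$ has $\ell$ layers in a fixed order, one for each triple $(e,c,a)$ with $e\ni i$, $c\in[k]$ and $a\in[L]$. A layer has $2w$ nodes, each given by a color in $\{0,1\}$ and an index in $[w]$. There are *links* from the first hub to the first layer, between all nodes of consecutive layers, and from the last layer to the next hub.

A link is an edge labeled $(X,-N^3)$, followed in series by $3L+1$ pairs of parallel edges. Pair number $m\in[3L+1]$ has labels $(0,0)$ and $(0,2^m)$. If the link enters a node of color 1 in layer $(e,c,a)$, then $X\in\mathbf Z^k$ is $s(i,e)2^a$ times the $c$-th unit vector. Otherwise $X=0$. To *set* a link to an integer $y$ with $|y|<N^3$ is to keep just the path through it that has label $(X,y)$.

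This digraph has the size claimed in Theorem 2.6. All settings below are in range.

**Definition 3.2** Let $P=[N]^k\times[Y]$, $\Omega=([w]\times[M])^\ell$ and $\mathcal A=P^{\mathcal E}\times\Omega^r$. A *positive instance* is an element $\alpha=(p,\omega)\in\mathcal A$. We write $p_e=(x_e,y_e)$ and $\omega_i=(b_m,\eta_m)_{m=1}^\ell$. The instance denotes the following subgraph. In the $m$-th layer $(e,c,a)$ of block $i$, it visits the node $u_m$ whose index is $b_m$ and whose color is bit $a$ of coordinate $c$ of $x_e$. The link entering $u_m$ is set to $\eta_m-\eta_{m-1}$, where $\eta_0=0$. The last link is set to $(\partial y)_i-\eta_\ell$. No other link is used.

Block $i$ contributes $(\partial p)_i$, so $\alpha$ is a simple zero cycle. Note that $\log|\mathcal A|=O(r^{42})$.

**Definition 3.3** Choose independent uniform reals $\lambda_c\in[0,1]$ and $u_{c,a}\in[0,L)$, and put $f_{c,a}=\lfloor\lambda_c2^a+u_{c,a}\rfloor$. For $x\in[N]^k$ with bits $x_{c,a}$, let $f(x)=\sum x_{c,a}f_{c,a}$. Then $0\le f\le H_0$, and $f$ varies by at most $2kn_h$ on a cell of level $h$. For a node $u$ of color 1 in layer $(e,c,a)$ of block $i$, let $\varphi(u)=s(i,e)f_{c,a}$. For color 0 let $\varphi(u)=0$.

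A *negative instance* $\beta$ is given by $f$, a uniform $\mu\in[Y]^{\mathcal E}$, and independent uniform integers $\pi(u)\in[-rH_0,M+rH_0)$ for the layer nodes. Put $\pi=0$ at hubs. Every link from $u'$ to a layer node $u$ is set to $\pi(u)-\pi(u')+\varphi(u)$. Every link from $u'$ to the last hub of block $i$ is set to $(\partial\mu)_i+\gamma-\pi(u')$.

Since $|f_{c,a}-\lambda_c2^a|<L$, any trip around the ring in $\beta$ has a label $(X,y)$ with $y-\lambda\cdot X>r\gamma-r\ell L=0$. So $\beta$ has no zero multicycle. The number of possible values of $\pi(u)$ is $M'=M(1+1/(2r\ell))$.

**Definition 3.4** Block $i$ of $\alpha$ *matches* $\beta$ if $\eta_m=\pi(u_m)+\varphi(u_1)+\dots+\varphi(u_m)$ for all $m$. This depends only on $f$, $\pi$, $\omega_i$ and the $x_e$ with $e\ni i$. Define $v(\alpha)$ by $v_e=y_e-f(x_e)$. An *offset* is a vector $z\in\mathbf Z^{\mathcal E}$ with $\|z\|_\infty\le2^r$ such that $(\partial z)_i=1$ for all blocks but one. The remaining block is its *defect*.

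Comparing the settings of the links gives the following fact.

(1) If $v(\alpha)=\mu+\gamma z$, block $i$ matches, and $i$ is not the defect of $z$, then every edge of $\alpha$ in block $i$ belongs to $\beta$.

The defect can be moved from $j$ to $j'$ by adding $s(j,e)r$ to $z_e$, where $e=\{j,j'\}$.

**Definition 3.5** A nonempty set $U\subseteq\Omega^I$ is *$\kappa$-spread* if, for every $J\subseteq I$, each value of $\omega_J$ occurs in at most a fraction $(\kappa/|\Omega|)^{|J|}$ of $U$. A subset containing at least half of $U$ is then $2\kappa$-spread. A *$\rho$-piece* is a set $\{\omega_J\}\times U'$, where $U'\subseteq\Omega^{I\setminus J}$ is 2-spread and has density at least $2^{|J|}\rho$. We say that it *fixes* $J$.

**Theorem 3.6** *For $\rho>0$, every subset of $\Omega^I$ is a disjoint union of $\rho$-pieces and a remainder of density less than $\rho$.*

**Proof:** While the remainder has density at least $\rho$, choose $J$ and $\omega_J$ to maximize $2^{-|J|}$ times its density among the extensions of $\omega_J$. By maximality, its elements that extend $\omega_J$ form a $\rho$-piece. Remove them and repeat. ∎

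**Theorem 3.7** *Fix $f$, all the $x_e$, and a 32-spread set $U\subseteq\Omega^I$. With probability $1-2^{-\Omega(r^{46})}$ over $\pi$, some element of $U$ matches in all blocks of $I$.*

**Proof:** An element of $U$ has at most $t=r\ell$ coordinates $(b,\eta)$, one per layer. Each coordinate demands one particular value of $\pi$ at one node, and that value is in range. Any $m$ coordinates take prescribed values in at most a fraction $(32/(wM))^m$ of $U$.

We run $\lfloor w/(2^{14}t^2)\rfloor=\Omega(r^{46})$ rounds. In each round choose, independently in each layer, a uniform set of $w_0=256t$ indices and reveal $\pi$ there. At the start of any round, at least half of $U$ uses no index revealed earlier. Call this subset $U'$. It is 64-spread.

Let $R$ count the elements of $U'$ that use only indices chosen in this round and that match. Each coordinate succeeds with probability $w_0/(wM')$, independently across layers. For two elements, their successes in a layer coincide if the coordinates are equal, and otherwise are not positively correlated. Expanding over sets of equal coordinates gives

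$$\frac{\mathbb E R^2}{(\mathbb ER)^2}\le\Big(1+\frac{wM'}{w_0}\cdot\frac{64}{wM}\Big)^t\le\Big(1+\frac1{2t}\Big)^t<2 .$$

So each round has $R>0$ with conditional probability at least $1/2$. ∎

## 4 Point Sets Along a Random Hyperplane

Expectations in this section are over $f$. Let $Q\subseteq[N]^k$ be a cell of level $h$ and put $n=n_h$. For a finitely supported function $g$ on $Q\times\mathbf Z$ define

$$F_g(v)=n^{-k}\sum_{x\in Q}g(x,v+f(x)).$$

We identify sets with their indicators and write $\chi(t)=\exp(2\pi it)$.

**Theorem 4.1** *There is a constant $C$ such that, for every summable kernel $\kappa$ on $\mathbf Z$,*

$$\mathbb E\|\kappa*F_g\|_2^2\le\frac{\|g\|_2^2}{n^k}\,\sup_{0<|\xi|\le1/2}|\hat\kappa(\xi)|^2\min\Big(1,\frac{CL}{n|\xi|}\Big)^k .$$

**Proof:** We have $\hat F_g(\xi)=n^{-k}\sum_x\hat g_x(\xi)\chi(\xi f(x))$, where $g_x=g(x,\cdot)$. The norm of a Hermitian matrix is at most its largest absolute row sum. By Parseval's identity it therefore suffices to show, for each $x$, that

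$$\sum_{x'\in Q}\big|\mathbb E\chi(\xi(f(x)-f(x')))\big|\le\min(n,CL/|\xi|)^k .$$

The sum factors over the coordinates, so assume $k=1$. The bound $n$ is trivial.

The function $\psi(t)=\chi(-\xi t)\,\mathbb E_u\chi(\xi\lfloor t+u\rfloor)$ is continuous and has period 1. Its $m$-th Fourier coefficient is

$$c_m=\mathbb E_u\chi((\xi+m)u)\int_0^1\chi(-(\xi+m)t)\,dt .$$

Hence $|c_0|\le1$, and $|c_m|\le1/(\pi^2L(|m|-\frac12)^2)$ for $m\ne0$. The latter bounds sum to $1/L$.

Given $\lambda$, the expectation for the pair $x,x'$ is $\chi(\xi\lambda(x-x'))$ times a product over the bits $a$ where $x$ and $x'$ differ. The factor is $\psi(\lambda2^a)$ if $x_a=1$, and its conjugate otherwise. Expand this product. The term indexed by $(m_a)\in\mathbf Z^L$ is a multiple of $\chi(\lambda(\xi(x-x')+\tau))$, where $\tau=\sum_a(2x_a-1)m_a2^a$ does not depend on $x'$. Its coefficient has modulus at most $\prod_{m_a\neq0}|c_{m_a}|$, and these bounds sum to at most $(1+1/L)^L<3$.

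Averaging over $\lambda$ gives a factor of modulus at most $\min(1,1/|\xi(x-x')+\tau|)$. The sum of this over $x'$ is $O(L/|\xi|)$. ∎

**Theorem 4.2** *Let $S\subseteq P^q$ with $1\le q\le r^2$, and let $Q_1,\dots,Q_q$ be cells of a level $h<K$. For $v\in\mathbf Z^q$ let $F(v)$ be the fraction of $x\in\prod Q_e$ with $(x_e,v_e+f(x_e))_e\in S$. Let $\bar F(v)$ be the average of $F$ over $v+[-3H_{h+1},3H_{h+1}]^q$. The expected number of $v$ with $|F(v)-\bar F(v)|>\varepsilon$ is at most $2^{O(K)}B^{-1/2}Y^q$.*

**Proof:** First let $q=1$ and $|\sigma|\le3H_{h+1}$. Since $|\chi(\xi\sigma)-1|^2=O(|\xi\sigma|)$, Theorem 4.1 gives $\mathbb E\|F(\cdot+\sigma)-F\|_2^2=O(r^2LY/B)$. The difference is supported on $O(Y)$ points, so its expected $\ell_1$ norm is at most $2^{O(K)}B^{-1/2}Y$.

For general $q$, shift one coordinate at a time. Once the other $x_e$ are fixed, summing over the other $v_e$ is the same as summing over the other $y_e$. So the case $q=1$ applies to sets that do not depend on $f$. This yields $\mathbb E\|F-\bar F\|_1\le2^{O(K)}B^{-1/2}Y^q$, and Markov's inequality finishes the proof. ∎

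Next we let the set depend on a halfspace chosen after $f$ and $v$ are known. This is the step that distinguishes $k$ from $k+1$.

**Definition 4.3** A *test* assigns a set $S(\Lambda)\subseteq Q\times[Y]$ to each halfspace $\Lambda$ of $\mathbf R^k$. For each $p$ there must be at most $2^r$ points of $\mathbf R^k$ whose membership in $\Lambda$ determines whether $p\in S(\Lambda)$. An integer $v$ is *exceptional* for the test if $|F_{S(\Lambda)}(v\pm r\gamma)-F_{S(\Lambda)}(v)|>\varepsilon$ for some $\Lambda$ and some sign.

**Theorem 4.4** *The expected number of exceptional integers of a test is at most $2^{O(K)}Y/B$.*

**Proof:** Put $H=H_h$. The points that matter for a given $v$ lie in one window $W=Q\times[iH,(i+2)H)$. Only $O(Y/H)$ windows meet $Q\times[Y]$. So it suffices to prove the bound $2^{O(K)}H/n$ for the test restricted to one window.

For $m\ge0$, let $\mathcal N_m$ be a maximal family of sets $S(\Lambda)$ that pairwise differ in more than $2^{-m}|W|$ points. There are $2^{O(L)}$ sets $S(\Lambda)$ in all. Hence a random sample of $O(L2^m)$ points of $W$ distinguishes all members of $\mathcal N_m$ with positive probability. Counting halfspace patterns on the associated points of $\mathbf R^k$ gives

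$$|\mathcal N_m|\le O(2^rL2^m)^k .$$

Let $m^*$ be least with $2^{m^*}\ge16H/\varepsilon$. Each $S(\Lambda)$ differs from some $S_{m^*}\in\mathcal N_{m^*}$ in at most $\varepsilon n^k/8$ points, so their functions $F$ differ by at most $\varepsilon/8$ everywhere. Assign to each member of $\mathcal N_m$ a nearest member of $\mathcal N_{m-1}$, or the empty set if $m=0$. Call the difference of their indicators an *increment of order $m$*. Such an increment $g$ has $\|g\|_2^2\le2^{2-m}n^kH$. The indicator of $S_{m^*}$ is a sum of one increment of each order from $0$ to $m^*$.

Fix a Schwartz function $\phi$ whose Fourier transform takes values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. Put $\kappa(v)=\phi(v/R)/R$, where $R$ is a large constant times $r\gamma/\varepsilon$. By Poisson summation, $\hat\kappa(\xi)=\hat\phi(R\xi)$ for $|\xi|\le1/2$. Also $\|\kappa(\cdot+r\gamma)-\kappa\|_1\le\varepsilon/4$.

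Let $F=F_{S_{m^*}}$. As $0\le F\le1$, a shift by $r\gamma$ changes $\kappa*F$ by at most $\varepsilon/4$. So if $\Lambda$ makes $v$ exceptional, then $|F-\kappa*F|>\varepsilon/4$ at one of $v$, $v\pm r\gamma$. At that point some increment $g$ has $|F_g-\kappa*F_g|>\varepsilon/(4(m^*+1))$.

By Theorem 4.1, the sum of $\mathbb E\|F_g-\kappa*F_g\|_2^2$ over all increments of order $m\le m^*$ is at most

$$|\mathcal N_m|\,2^{2-m}H\,(CLR/n)^k\le2^{O(K)}\,2^{m(k-1)}H/n^k\le2^{O(K)}H/n .$$

The last step uses $2^{m^*}\le2^{O(K)}n$. Summing over the $O(L)$ orders and applying Chebyshev's inequality gives the bound. ∎

Both estimates have an additive error, so they are useful only where a set is dense. We now show that most points of a set have dense surroundings at most scales.

**Definition 4.5** Let $S\subseteq[N]^a\times[Y]^q$, where $a\ge0$ and $1\le q\le r^2$. A point $(x,y)$ is *$h$-rich* if $S$ has at least $2^{-K}n_h^aH_h^q$ points $(x',y')$ such that $x'$ lies in the level $h$ cell of $x$ and $\|y'-y\|_\infty\le H_h$.

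A level $h<K$ is *thick* at $(x,y)$ if $(x',y+\tau)$ is $(h+1)$-rich with probability at least $3/4$. Here $x'$ is uniform in the level $h$ cell of $x$, and $\tau$ is the difference of two independent uniform elements of $[H_h]^q$. A point of $S$ is *stable* if more than $K/2$ levels are thick at it.

**Theorem 4.6** *The points of $S$ that are not stable have density $2^{-\Omega(K)}$ in $[N]^a\times[Y]^q$.*

**Proof:** Take nested grids of sides $H_h$ on $\mathbf Z^q$, translated by one uniform element of $[H_0]^q$. Their products with the cells form a hierarchy of *bricks*. The level 0 bricks meeting $[N]^a\times[Y]^q$ have at most twice its volume.

Call a brick *dense* if $S$ has density at least $2^{-K}$ in it. Call it *thin* if more than $1/25$ of its children are not dense. A point of $S$ is *typical* if its bricks of levels $1,\dots,K$ are all dense and fewer than $K/25$ of its bricks of levels $0,\dots,K-1$ are thin.

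In a random descent through the hierarchy, a step from a thin brick reaches a dense one with probability at most $24/25$. So the atypical points have density at most $2(K2^{-K}+(24/25)^{K/25})$. By Markov's inequality, all points of $S$ outside a set of 25 times this density are typical for at least $24/25$ of the translations.

Fix such a point. A uniform point of its randomly translated level $h$ brick has the law of $(x',y+\tau)$, and every point of a dense level $h+1$ brick is $(h+1)$-rich. So the probability of not being rich, averaged over $h$, is at most $3/25$. Hence at most $12K/25$ levels fail to be thick. ∎

## 5 The Lower Bound

Suppose that a circuit contradicts Theorem 2.6. We will choose one negative instance $\beta$ and follow gates of value 0 from the output to a source. Along the way we keep a positive instance that lies inside $\beta$ except in the defect block, and we move the defect whenever the circuit is about to examine it.

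For $A\subseteq\mathcal A$ and $J\subseteq[r]$, let $A[p,\omega_J]\subseteq\Omega^{[r]\setminus J}$ be the set of completions of $(p,\omega_J)$ that lie in $A$. Relative to $J$, a block is *free* if it is outside $J$. A pair is *open* if both its blocks are free, and *closed* otherwise.

**Definition 5.1** We assign *terms* $(p,\omega_J)$ to the sources and gates. The terms of an edge variable in block $i$ are the $(p,\omega_{\{i\}})$ that use the edge. The terms of the constant 1 are all $(p,\omega_\emptyset)$. The constant 0 has none.

Treat the gates in topological order. Let $A_g$ consist of the positive instances accepted by $g$ and not lost at an earlier gate. A *core* of $g$ is a pair $(p,\omega_J)$ such that $A_g[p,\omega_J]$ contains a 2-spread set of density at least $2^{|J|-2d}$. In particular $|J|\le2d$.

Fix $J$, $\omega_J$ and the closed $p_e$. The values of the open $p_e$ that give a core form a *section* $S\subseteq P^q$, where $q$ is the number of open pairs. The terms of $g$ are the cores that are stable in their sections. An element of $A_g$ is *lost* at $g$ if it extends no term of $g$.

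By Theorems 3.6 and 4.6, the lost instances have total density at most $2^d(2^{-2d}+2^{r-\Omega(K)})=o(1)$.

We pull the $k$-tree of $g$ back to $A_g$, so that its sets $A_\nu$ become subsets of $A_g$. At a leaf naming $g'$, every element of $A_\nu$ extends a term of $g'$.

**Definition 5.2** Fix a gate, a node $\nu$ of depth $i$ in its tree, $J$, $\omega_J$ and a free block $j$. Put

$$\rho=2^{|J|-2d-4i}\ge2^{-6d}.$$

Suppose $\nu'$ is a child of $\nu$. For each $p$ fix a *net* of at most $2^r$ points of $\mathbf R^k$ with this property: if $\Lambda$ and $\tilde\Lambda$ agree on the net, then $A_{\nu'}(\Lambda)[p,\omega_J]$ and $A_{\nu'}(\tilde\Lambda)[p,\omega_J]$ differ on a set of density at most $\rho/64$. To obtain it, sample $O(2^{6d}\log|\mathcal A|)$ completions and apply $X_{\nu'}$ where it is defined. A union bound over pairs of halfspace patterns shows that some sample works.

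We say that $p$ *passes for $(\nu',j,\Lambda)$* if the following holds for some $\tilde\Lambda$ agreeing with $\Lambda$ on the net. The set $A_{\nu'}(\tilde\Lambda)[p,\omega_J]$ contains a 16-spread set of density at least $\rho/4$ that is a disjoint union of $(\rho/8)$-pieces, none of which fixes $j$.

Suppose instead that $\nu$ is a leaf naming $g'$. We say that $p$ *passes for $(\nu,j)$* if $A_\nu[p,\omega_J]$ contains an 8-spread set of density at least $\rho/2$, each element of which extends a term of $g'$ whose blocks omit $j$.

Fixing all $p_e$ but one, and restricting that $x_e$ to a cell, turns either condition into a test. Sections and tests do not depend on $f$.

We now change coordinates. Let $\mathcal U$ be the set of all $(x,v,\omega)$ with $x_e\in[N]^k$, $v_e\in[Y]$ and $\omega\in\Omega^r$. Such a point represents the instance with $y_e=v_e+f(x_e)$, if all these values lie in $[Y]$. This holds for all but an $o(1)$ fraction of $\mathcal U$. Values outside the range lie in no section and pass no test.

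A point of $\mathcal U$ is *deviant* in either of two cases.

- For some gate, $J$ and $h<K$, the section and the level $h$ cells determined by the point give $|F-\bar F|>\varepsilon$ at its open coordinates $v_e$.
- Some $v_e$ is exceptional for a test of Definition 5.2 whose cell contains $x_e$, and whose $\omega_J$ and remaining pairs are those of the point.

There are $2^{O(r)}$ choices of gate, node, $J$, $j$, pair and level. By Theorems 4.2 and 4.4 the expected density of deviant points is at most $2^{O(K)}B^{-1/2}$. **Fix an $f$ that achieves this bound.**

A *box* in $\mathcal U$ is a product set of the following form. Each $x_e$ ranges over a point or a cell. Each $v_e$ ranges over a point, an aligned interval of length $2^K$, or an aligned interval of some length $2^KH_h$. Each $\omega_i$ is fixed or unrestricted.

**Theorem 5.3** *There is a set $\Delta\subseteq\mathcal U$ of density $o(1)$ that contains all deviant points and has density at most $2^{K-Kr^2}$ in every box not contained in it.*

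**Proof:** The shapes of boxes form a product of chains. There are at most $2^K$ shapes. The rank of a shape, meaning the number of coarsening steps from a point, is at most $2Kr^2$. Put $\zeta=2^{-Kr^2}$. Call a box of rank $m$ *heavy* if deviant points have density at least $\zeta^m$ in it. Let $\Delta$ be the union of the heavy boxes. It contains the deviant points, and its density is at most $2^{O(K^3)}B^{-1/2}=o(1)$.

Let a box $R$ contain a point $\alpha\notin\Delta$, and consider the heavy boxes of one shape, of rank $m$. If this shape is at least as coarse as that of $R$, none of them meets $R$. Otherwise the join of the two shapes has rank at least $m+1$. The box of the joined shape through $\alpha$ is not heavy, so its deviant density is below $\zeta^{m+1}$. That density is the average, over the points of $R$, of the deviant density in their boxes of the given shape. By Markov's inequality the heavy ones cover at most a fraction $\zeta$ of $R$. Now sum over the shapes. ∎

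Call $\mu$ *interior* if every $\mu_e$ is more than $2^r\gamma$ from the ends of its interval of length $2^K$, and more than $3H_h$ from the ends of its interval of length $2^KH_h$ for every $h$. This has probability $1-o(1)$.

**Definition 5.4** We say that $\beta$ *holds* a gate or source $g$ at an offset $z$ if some point of $\mathcal U\setminus\Delta$ has $v=\mu+\gamma z$, matches in all blocks, and extends a term of $g$ whose blocks omit the defect. By (1), a source held by $\beta$ has value 1 on $\beta$.

A *frame* specifies $J$, $\omega_J$, the values $(x_e,v_e)$ of the closed pairs, and a cell $Q_e$ for each open pair. All these cells have the same level $h<K$. For a vector $v$ with the specified closed values, the *trace at $v$* consists of the points $(x,v,\omega)$ consistent with the frame. Each $x$ in the frame then determines a value $p(x,v)$ of $p$.

We say that $\beta$ *fits* the frame at $z$ if the defect is free, the blocks of $J$ match, $\mu+\gamma z$ has the specified closed values, and the trace at $\mu+\gamma z$ is not contained in $\Delta$.

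Apply Theorem 5.3 to the box formed by a frame and the intervals of length $2^K$ around the open $\mu_e$. Each trace is at least a fraction $2^{-Kr^2/2}$ of this box. This gives the following.

(2) If $\mu$ is interior and $\beta$ fits a frame at $z$, then $\Delta$ has density at most $\varepsilon$ in the trace at $\mu+\gamma z'$, for every offset $z'$ that agrees with $z$ on the closed pairs.

**Theorem 5.5** *With probability $1-o(1)$ the following holds for all gates $g$ and offsets $z$. If $\beta$ holds $g$ at $z$, then $\beta$ fits some frame at $z$ in which $(p(x,\mu+\gamma z),\omega_J)$ is a core of $g$ for at least a fraction $2^{-2K}$ of the $x$.*

**Proof:** There are $2^{O(r^3)}$ choices of $g$, $z$ and the block set $J$ of the term. Fix one, and condition on $\pi$ and the closed $\mu_e$. Let $\mathcal B\subseteq[Y]^q$ consist of the open parts of $\mu+\gamma z$ for which $\mu$ is interior, $\beta$ holds $g$ at $z$ through a term on $J$, and the conclusion fails. We show that $\mathcal B$ has no stable point. Theorem 4.6 with $a=0$ then bounds its density by $2^{-\Omega(r^4)}$, which suffices.

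Suppose $v\in\mathcal B$ is stable. Let $\alpha\notin\Delta$ be a point through which $\beta$ holds $g$. Its open part $(x,v+f(x))$ is stable in its section $S$, where $f$ acts on each pair separately. So some level $h$ is thick both at $v$ in $\mathcal B$ and at this point in $S$. Take the level $h$ frame through $\alpha$, and let $F$ and $\bar F$ be as in Theorem 4.2.

Let $x'$ and $\tau$ be as in Definition 4.5. Shifting $\tau$ by $f(x')-f(x)$ changes its law by at most $2kn_hq/H_h\le1/16$ in total variation. So with probability at least $7/16$, both $v+\tau$ is $(h+1)$-rich for $\mathcal B$ and $(x',v+\tau+f(x'))$ is $(h+1)$-rich for $S$.

No value of $\tau$ has probability above $H_h^{-q}$. Hence there are at least $H_h^q/8$ points $v^*=v+\tau$ that are rich for $\mathcal B$ and for which $(x',v^*+f(x'))$ is rich for at least a quarter of the $x'$. By double counting, at least $2^{-K}3^{-q}H_h^q/8$ points $v'\in\mathcal B$ lie within $H_{h+1}$ of such a $v^*$.

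Fix such $v'$ and $v^*$. At least a quarter of the level $h+1$ cells in the frame contain an $x'$ as above. Each of these cells supplies at least $2^{-K}n_{h+1}^{kq}H_{h+1}^q$ points of $S$ whose $v$-coordinates lie within $2H_{h+1}$ of $v^*$. Therefore

$$\bar F(v')\ge2^{-K}7^{-q}/4>2^{-2K}+\varepsilon .$$

If $F(v')<2^{-2K}$, the whole trace at $v'$ is deviant. If $F(v')\ge2^{-2K}$, the trace must also lie in $\Delta$. Otherwise this frame would satisfy the conclusion for $v'$, since the other conditions for fitting do not involve the open $\mu_e$.

Consider the box formed by the frame and the intervals of length $2^KH_h$ around $v$. It contains all these traces, because $\mu$ is interior. So $\Delta$ has density at least $2^{-K-Kq}3^{-q}/8$ in it. But the box contains $\alpha$, and $q\le r^2/2$. This contradicts Theorem 5.3. ∎

**Theorem 5.6** *With probability $1-o(1)$ the following holds for all gates $g$ and offsets $z$ with $\|z\|_\infty\le2^r-r(d+1)$. If $\beta$ holds $g$ at $z$ and $g(\beta)=0$, then $\beta$ holds some input $g'$ of $g$ with $g'(\beta)=0$, at an offset within $r(d+1)$ of $z$ in each coordinate.*

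**Proof:** Assume that $\mu$ is interior and that the conclusion of Theorem 5.5 holds. Take the halfspaces $\Lambda_\nu$ that Definition 2.4 gives for $\beta$. Put $\theta_i=2^{-2K-3ri}$. For $i\le d$ this exceeds $\varepsilon$ by a factor $2^{\Omega(K)}$.

We descend the tree, changing the frame and the offset as we go. At a node $\nu$ of depth $i$, with $\rho$ as in Definition 5.2, we maintain this invariant:

> $\beta$ fits the frame at $z$. For at least a fraction $\theta_i$ of the $x$ in the frame, $A_\nu(\Lambda_\nu)[p(x,\mu+\gamma z),\omega_J]$ contains a 4-spread set of density at least $\rho$.

Theorem 5.5 gives the invariant at the root. At an inner node we take three steps.

*Choosing a child.* For each $x$ counted by the invariant, the set of some child contains at least half of the spread set. This part $U$ is 8-spread and has density at least $\rho/2$. By Theorem 3.6, disjoint $(\rho/8)$-pieces cover at least $3/4$ of $U$.

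A piece fixing $J'$ has $2^{|J'|}\rho/8\le1$, so $|J|+|J'|\le6d$. It thus fixes less than a third of the free blocks. So for some free $j'$, the pieces not fixing $j'$ cover at least half of $U$. By the pigeonhole principle there are a child $\nu'$ and a free $j'$ such that $p(x,\mu+\gamma z)$ passes for $(\nu',j',\Lambda_{\nu'})$ for at least a fraction $\theta_i/(2r)$ of the $x$.

*Moving the defect.* If the defect $j$ equals $j'$, put $z'=z$. Otherwise obtain $z'$ by moving the defect to $j'$ along the open pair $e=\{j,j'\}$. This shifts $v_e$ by $\pm r\gamma$.

Each choice of $x$ on the other open pairs defines a test. If the old $v_e$ is exceptional for it, then all points of the old trace with that choice are deviant. By (2) this happens for at most a fraction $\varepsilon$ of the choices. So the move changes the passing fraction by at most $2\varepsilon$, and this fraction remains at least $\theta_i/(4r)$.

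*Fixing more blocks.* For each $x$ that now passes, choose a set $U_x$, with its pieces, as in Definition 5.2. Together these sets have density at least $\theta_i\rho/(16r)$ in the new trace. We make three deletions.

First, intersect each piece with the true set $A_{\nu'}(\Lambda_{\nu'})[p,\omega_J]$, and discard the pieces that lose more than half. By the property of the net this deletes density at most $\rho/32$, which is at most an eighth of $U_x$.

Second, give each remaining piece a *tag*. The tag consists of the set $J'$ that it fixes, the value $\omega_{J'}$, and the $x_e$ for the open pairs that meet $J'$. Discard all pieces whose tag occurs for less than a fraction $\theta_{i+1}$ of the choices of $x$ on the other open pairs. This deletes density at most $2^r\theta_{i+1}$ from the trace.

Third, delete $\Delta$, which has density at most $\varepsilon$ by (2).

The last two deletions remove an $o(1)$ fraction of the total. So some $U_x$ keeps at least half of its elements, and what remains is 32-spread. Suppose it has an element that matches in all free blocks; we justify this below. Refine the frame by the tag of that element, using $\mu+\gamma z'$ on the newly closed pairs. The element lies outside $\Delta$ and $j'$ is still free, so $\beta$ fits the new frame at $z'$. Every piece with this tag gives a 4-spread set of density at least $2^{|J'|}\rho/16$. This is the invariant at $\nu'$.

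Finally we reach a leaf $\nu$, naming some $g'$. Since $A_\nu(\Lambda_\nu)$ is nonempty, $g'(\beta)=0$. Every element of each spread set extends a term of $g'$ on at most $2d$ blocks. So for some free $j'$, at least a fraction $\theta_i/r$ of the $x$ pass for $(\nu,j')$. Move the defect to $j'$ as before, and delete $\Delta$ from the sets that witness passing. For some $x$ a 16-spread set remains. A matching element of it shows that $\beta$ holds $g'$. We made at most $d+1$ moves in all.

It remains to justify the matching elements. Make every choice in the construction of the last spread set of a step by a fixed rule. That set and its $x$ are then determined by the gate, the node, the subset of $\mathcal A$ cut out by its halfspace, the frame, the vector $\mu+\gamma z'$, and $j'$. These data have at most $|\mathcal A|^{O(1)}=2^{O(r^{42})}$ values, and for fixed data the set does not depend on $\pi$. By Theorem 3.7, with probability $1-o(1)$ every such set has a matching element. ∎

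**Proof of Theorem 2.6:** The circuit accepts every positive instance. So all but an $o(1)$ fraction of $\mathcal U$ lies outside $\Delta$ and extends a term of the output. Terms have at most $r/16$ blocks. Hence there is a block $j$ such that at least half of $\mathcal U$ lies outside $\Delta$ and extends a term omitting $j$. Put $z_e=s(i,e)$ for $e=\{i,j\}$, and $z_e=0$ for the other pairs. This is an offset with defect $j$.

Choose $x$ and all indices $b_m$ uniformly and independently of $\beta$. Put $v=\mu+\gamma z$, and define the $\eta_m$ so that all blocks match. Each point of $\mathcal U$ with $v-\gamma z\in[Y]^{\mathcal E}$ arises with probability

$$(M/M')^{r\ell}/|\mathcal U|\ge1/(2|\mathcal U|).$$

So $\beta$ holds the output at $z$ with probability at least $1/4-o(1)$.

Fix a $\beta$ for which this happens and the conclusion of Theorem 5.6 holds. The output has value 0 on $\beta$. Apply Theorem 5.6 repeatedly. We pass through at most $2^d$ gates, so all offsets have norm at most $1+2^dr(d+1)$, which is in range. We end at a source that $\beta$ holds and that has value 0 on $\beta$. This contradicts (1). ∎

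## 6 Conclusions and Open Problems

Zero cycle detection takes polynomial time in every dimension, yet for monotone circuits each dimension is exponentially stronger than the one below it. The same holds for the multicycle relaxation.

Three questions remain. We made no attempt to optimize the exponent $1/500$; what is the true one? Our labels have polynomially many bits; how short can they be while the separation stays superpolynomial? Finally, the gates of a $k$-circuit pass only single bits to each other. Does the hierarchy remain strict if the trees of Definition 2.4 are replaced by small acyclic graphs of unrestricted depth?

## References

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 1990.

[2] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

[3] H. Karloff. *Linear Programming*. Birkhäuser, 1991. (Background for the separation arguments of section 2.)

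[4] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova and D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

[5] E. Cohen and N. Megiddo. Strongly polynomial-time and NC algorithms for detecting cycles in periodic graphs. *Journal of the ACM*, 40:791–830, 1993.

[6] A. Cohen, C. Pohoata and D. Zakharov. Lower bounds for incidences. *Inventiones Mathematicae*, 2025.

[7] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

[8] A. Garg, M. Göös, P. Kamath and D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing*, 16, 2020.

[9] M. Göös, N. Harms, F. K. Richter and A. Sofronova. No constant-cost protocol for point–line incidence. arXiv:2604.03805, 2026.

[10] M. Göös, P. Kamath, R. Robere and D. Sokolov. Adventures in monotone complexity and TFNP. In *Proc. of 10th ITCS*, 2019.

[11] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. In *Proc. of 58th IEEE FOCS*, 2017.

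[12] H. Hatami, K. Hosseini and S. Lovett. Sign rank vs discrepancy. In *Proc. of 35th CCC*, 2020.

[13] K. Iwano and K. Steiglitz. Testing for cycles in infinite graphs with periodic structure. In *Proc. of 19th ACM STOC*, pages 46–55, 1987.

[14] R. M. Karp, R. E. Miller and S. Winograd. The organization of computations for uniform recurrence equations. *Journal of the ACM*, 14, 1967.

[15] S. R. Kosaraju and G. F. Sullivan. Detecting cycles in dynamic graphs in polynomial time. In *Proc. of 20th ACM STOC*, 1988.

[16] S. Lovett, R. Meka, I. Mertz, T. Pitassi and J. Zhang. Lifting with sunflowers. In *Proc. of 13th ITCS*, 2022.

[17] P. Koskela and S. Rohde. Hausdorff dimension and mean porosity. *Mathematische Annalen*, 309, 1997.

[18] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete and Computational Geometry*, 13, 1995.

[19] M. de Oliveira Oliveira and P. Pudlák. Representations of monotone Boolean functions by linear programs. *ACM Transactions on Computation Theory*, 11, 2019.

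[20] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281:798–801, 1985.

[21] K. Sheshadri. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471, 2026.

[22] É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica*, 8:141–142, 1988.
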